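# A Short Proof of the Learnability of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wies, Levine and Shashua showed that a frozen model pretrained on a mixture of latent tasks can learn each task from polynomially many in-context examples. We give a short proof of their main theorem. The risk gap between two fixed classifiers is linear in the data distribution, and evaluating it on the distribution of the prompt's continuation bounds the excess risk by the pretraining error and the posterior weight of the wrong tasks. One application of Hoeffding's inequality finishes the proof. This removes the margin preservation theorem and the case analysis of the original argument, and halves the required margin. We also settle a discrepancy in the theorem's separation constant. With the printed constant, the theorem holds as formally stated, but it can fail for every model that approximates the pretraining distribution. Less than $0.15$ nats of additional separation makes it hold for those models too.

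## 1 Introduction

A pretrained language model can often perform a task after reading a few solved examples, with no change to its weights (Brown et al., 2020). One explanation is that pretraining text is a mixture of tasks, and that the examples reveal which of them is intended (Xie et al., 2022). Wies, Levine and Shashua (2023), henceforth WLS, turned this explanation into a finite sample guarantee. Their main result, Theorem 2, states that the components of such a mixture are efficiently learnable in context, provided that they are well separated and have sufficient label margins. We refer throughout to the March 2023 arXiv version.

Their proof has three stages. The first shows that the prompt is much likelier under the true task than under any other. The second, which takes most of the work, shows that prompting approximately preserves the margin between two labels at a test input. It writes the prompted margin as a quotient of sums over tasks, splits these into four terms, and estimates the perturbation of the quotient. The third stage passes from margins to risk, treating large and small margins separately.

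In this paper, we keep the idea of the first stage and replace the other two with one inequality:

$$\text{excess risk}\le 4\,(\text{pretraining error})+4\,(\text{posterior weight of the wrong tasks}).$$

The quotient in the original proof arises from conditioning on the test input. We condition on the prompt alone, and treat the test input and its label together as the continuation. The mixture weights are then the same for all inputs, and the inequality follows from linearity.

The constants in the theorem require some care. Let $c_1$ measure independence across delimiters, and let $c_2$ bound token probabilities from below. WLS state their theorem for Kullback–Leibler separation $\Delta_{\mathrm{KL}}>\log\frac1{c_1c_2}$, but their proof relies on a lemma that assumes $\Delta_{\mathrm{KL}}>8\log\frac1{c_1c_2}$. Moreover, their definition of learnability allows any pretraining algorithm, whereas their proof concerns one that fits the pretraining distribution. We treat both readings.

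- For an algorithm that fits the pretraining distribution, we prove the theorem when $\Delta_{\mathrm{KL}}>\log\frac1{c_1^2c_2}$ (Theorem 1(a)). This includes every case covered by the original proof.
- For such an algorithm, the printed threshold $\log\frac1{c_1c_2}$ is insufficient (Proposition 1).
- The theorem as formally stated, with the printed threshold and a free choice of algorithm, follows from the same concentration bound (Theorem 1(b)).

Section 2 recalls the framework, and Section 3 gives the proof.

## 2 The PAC Framework for In-Context Learning

The definitions and assumptions in this section and in Subsection 3.1 are those of WLS. Let $\Sigma$ be an alphabet containing a delimiter $\#$. We write concatenation as juxtaposition. For a distribution $\mathbb P$ on texts, $\mathbb P(s)$ is the probability that the text begins with $s$, and $\mathbb P(s'\mid s)=\mathbb P(ss')/\mathbb P(s)$. Logarithms are natural.

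A downstream task is a distribution over input–label pairs. Given $k$ independent examples $z_i=x_iy_i$ of the task, the *prompt* is

$$p=z_1\,\#\,z_2\,\#\cdots z_k\,\#.$$

A model $f$ defines the *in-context classifier* $\hat h(x)\in\arg\max_y f(y\mid px)$, with ties broken arbitrarily. Its *excess risk* is its zero-one risk on the task minus the Bayes error rate.

**Definition 1.** A class $\tilde{\mathcal H}$ of tasks is *efficiently in-context learnable after pretraining on* $\mathcal D$ if there are a pretraining algorithm and functions $m_{\mathcal H},m_{\tilde{\mathcal H}}$, polynomially bounded in $1/\epsilon$ and $1/\delta$, such that the following holds for all $\epsilon,\delta\in(0,1)$ and all tasks in $\tilde{\mathcal H}$. Given $n>m_{\mathcal H}(\epsilon,\delta)$ pretraining examples from $\mathcal D$ and $k>m_{\tilde{\mathcal H}}(\epsilon,\delta)$ in-context examples, the excess risk is at most $\epsilon$ with probability at least $1-\delta$.

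Call a model $f$ *$\eta$-accurate* if $|f(\sigma\mid s)-\mathbb P_{\mathcal D}(\sigma\mid s)|<\eta$ for all strings $s$ and tokens $\sigma$. The pretraining distribution $\mathcal D$ is taken from a class $\mathcal H$ for which accurate models can be learned.

**Assumption 1.** Some algorithm $\mathcal A$, given more than $m_{\mathcal D}(\eta,\delta)$ examples from any $\mathcal D\in\mathcal H$, returns an $\eta$-accurate model with probability at least $1-\delta$. The function $m_{\mathcal D}$ is polynomial in $1/\eta$ and $1/\delta$.

## 3 Guarantees on the In-Context Classifier

Subsection 3.1 describes the pretraining distributions under study, and Subsection 3.2 contains the whole proof of learnability. Subsection 3.3 concerns the separation constant and is not needed for that proof.

### 3.1 The latent task mixture

The pretraining distribution is a mixture $\mathbb P_{\mathcal D}=\sum_\phi\pi_\phi\mathbb P_\phi$. Each component defines a task: draw $T$ tokens from $\mathbb P_\phi$, and take the first $T-1$ as the input and the last as the label. These tasks form $\tilde{\mathcal H}$. Three assumptions govern the effect of a delimiter, the rarity of a token and the rarity of a task.

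**Assumption 2.** For some $c_1\in(0,1]$, all components $\phi$ and all strings $s,s'$,

$$c_1\,\mathbb P_\phi(s')\le\mathbb P_\phi(s'\mid s\#)\le c_1^{-1}\,\mathbb P_\phi(s').$$

**Assumption 3.** For some $c_2>0$, we have $\mathbb P_\phi(\sigma\mid s)>c_2$ for all components $\phi$, strings $s$ and tokens $\sigma$.

**Assumption 4.** For some $c_3>0$, we have $\pi_\phi\ge c_3$ for all $\phi$.

In particular, there are at most $1/c_3$ tasks. Let $\Delta_{\mathrm{KL}}$ be the least Kullback–Leibler divergence between two distinct tasks, viewed as distributions on $\Sigma^T$. If $h$ is a Bayes classifier for task $\phi$, the *margin* of that task is

$$\min_x\ \min_{y\ne h(x)}\ \big[\mathbb P_\phi(h(x)\mid x)-\mathbb P_\phi(y\mid x)\big].$$

### 3.2 In-context learnability via linearity of the risk

Denote the true task by $\star$, and the posterior weights after the prompt by

$$w_\phi=\pi_\phi\,\mathbb P_\phi(p)\big/\mathbb P_{\mathcal D}(p).$$

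We first show that $w_\star$ approaches one, and then that this makes the excess risk small. We may assume that there are at least two tasks, since otherwise $w_\star=1$ and only the second step is needed.

The first step follows the idea of Lemma 1 of WLS. Each example supplies at least $\Delta_{\mathrm{KL}}$ nats of evidence on average, and concatenation costs a bounded amount per example. Put

$$\kappa=\log\frac1{c_1^2c_2},\qquad B=T\log\frac1{c_2}.$$

**Lemma 1.** *Suppose that Assumptions 2–4 hold and $\gamma=\Delta_{\mathrm{KL}}-\kappa>0$. If $k\ge 8B^2\gamma^{-2}\log\frac2{c_3\delta}$, then $1-w_\star\le e^{-k\gamma/2}/c_3$ with probability at least $1-\delta/2$.*

*Proof.* Hoeffding's inequality (Hoeffding, 1963) says that a sum of $k$ independent variables in $[-B,B]$ falls more than $ku$ below its mean with probability at most $e^{-ku^2/(2B^2)}$. For $\phi\ne\star$, the terms of

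$$S_\phi=\sum_{i=1}^k\log\frac{\mathbb P_\star(z_i)}{\mathbb P_\phi(z_i)}$$

are independent, have mean at least $\Delta_{\mathrm{KL}}$, and lie in $[-B,B]$ by Assumption 3. So for every $u>0$,

$$\Pr\big[S_\phi<k(\Delta_{\mathrm{KL}}-u)\text{ for some }\phi\ne\star\big]\le c_3^{-1}e^{-ku^2/(2B^2)}.\tag{1}$$

Taking $u=\gamma/2$, with probability at least $1-\delta/2$ we have $S_\phi\ge k(\kappa+\gamma/2)$ for all $\phi\ne\star$.

Now expand the probability of $p$ by the chain rule. Assumption 2 bounds the factor of each example, and the factor of each inserted delimiter lies in $[c_2,1]$. Hence

$$\mathbb P_\phi(p)\le c_1^{-k}\prod_i\mathbb P_\phi(z_i),\qquad \mathbb P_\star(p)\ge(c_1c_2)^k\prod_i\mathbb P_\star(z_i).\tag{2}$$

On the above event, $\mathbb P_\phi(p)/\mathbb P_\star(p)\le e^{k\kappa-S_\phi}\le e^{-k\gamma/2}$. Since $\mathbb P_{\mathcal D}(p)\ge c_3\mathbb P_\star(p)$, this gives $w_\phi\le\pi_\phi e^{-k\gamma/2}/c_3$. Sum over $\phi\neq\star$. ∎

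The second step is deterministic. The in-context classifier is nearly optimal for the distribution of the $T$ tokens that follow the prompt. That distribution is a mixture with weights $w_\phi$, so the classifier cannot be far from optimal on a component that has almost all the weight.

**Lemma 2.** *Suppose that Assumption 2 holds, the true task has margin at least $2(1-c_1^2)$, and $f$ is $\eta$-accurate. Then for every string $p$ ending in $\#$, the excess risk of $\hat h$ is at most $4\eta+4(1-w_\star)$.*

*Proof.* Let $h$ be a Bayes classifier for the true task. For a distribution $\mu$ on $\Sigma^T$, define the advantage of $h$ over $\hat h$ by

$$G(\mu)=\sum_x\big[\mu(x\,h(x))-\mu(x\,\hat h(x))\big].$$

Then $G$ is linear, $|G|\le1$, and $G(\mathbb P_\star)$ is the excess risk. Let $Q=\mathbb P_{\mathcal D}(\cdot\mid p)$ and $Q_\phi=\mathbb P_\phi(\cdot\mid p)$ be the distributions of the $T$ tokens after $p$. We claim that

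$$\tfrac12G(\mathbb P_\star)\ \le\ G(Q_\star)\ \le\ G(Q)+2(1-w_\star)\ \le\ 2\eta+2(1-w_\star).$$

The first inequality holds term by term. Inputs with $\hat h(x)=h(x)$ contribute zero to both sides. For any other input, put $a=\mathbb P_\star(x\,h(x))$ and $b=\mathbb P_\star(x\,\hat h(x))$. The margin gives $a-b\ge2(1-c_1^2)\mathbb P_\star(x)\ge2(1-c_1^2)a$. By Assumption 2, the contribution of $x$ to $G(Q_\star)$ is therefore at least

$$c_1a-\frac b{c_1}=\frac{(a-b)-(1-c_1^2)a}{c_1}\ge\frac{a-b}2.$$

The second inequality holds because $Q=\sum_\phi w_\phi Q_\phi$ and $|G|\le1$.

For the third, $f$ is $\eta$-accurate and $f(\hat h(x)\mid px)\ge f(h(x)\mid px)$. So each $x$ contributes at most $2\eta\,Q(x)$ to $G(Q)$. ∎

The two lemmas give the main result. Part (a) is the guarantee for a model fitted to the pretraining distribution. Part (b) contains Theorem 2 of WLS as formally stated, which assumes margins at least $4(1-c_1^2)$ and $\Delta_{\mathrm{KL}}>\log\frac1{c_1c_2}$.

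**Theorem 1.** *Let $\mathcal D$ be a mixture on $\tilde{\mathcal H}$ that satisfies Assumptions 1–4, and let every task have margin at least $2(1-c_1^2)$.*

*(a) If $\gamma=\Delta_{\mathrm{KL}}-\log\frac1{c_1^2c_2}>0$, then $\tilde{\mathcal H}$ is efficiently in-context learnable using the algorithm $\mathcal A$ of Assumption 1, with*

$$m_{\mathcal H}=m_{\mathcal D}\Big(\frac\epsilon8,\frac\delta2\Big),\qquad m_{\tilde{\mathcal H}}=\left\lceil\max\left\{\frac{8B^2}{\gamma^2}\log\frac2{c_3\delta},\ \frac2\gamma\log\frac8{c_3\epsilon}\right\}\right\rceil.$$

*(b) If $\Delta_{\mathrm{KL}}>0$, and in particular if $\Delta_{\mathrm{KL}}>\log\frac1{c_1c_2}$, then $\tilde{\mathcal H}$ is efficiently in-context learnable in the sense of Definition 1.*

*Proof.* (a) By Assumption 1 and Lemma 1, with probability at least $1-\delta$ the model is $\epsilon/8$-accurate and $1-w_\star\le\epsilon/8$. Lemma 2 then bounds the excess risk by $\epsilon$.

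(b) Definition 1 allows the algorithm to depend on $\tilde{\mathcal H}$. Let it return the following model. On a context of the form $px$, the model reads off the $z_i$ by position, chooses $\phi$ maximizing $\prod_i\mathbb P_\phi(z_i)$, and outputs $\mathbb P_\phi(\cdot\mid x)$. On other contexts its output is uniform. If $k\ge8B^2\Delta_{\mathrm{KL}}^{-2}\log\frac1{c_3\delta}$, then (1) with $u=\Delta_{\mathrm{KL}}/2$ shows that all $S_\phi$ are positive with probability at least $1-\delta$. The model then chooses the true task and has excess risk zero. ∎

Part (a) also retains two features of the intermediate results of WLS.

**Dependence on the parameters.** Under their hypothesis $\Delta_{\mathrm{KL}}>8\log\frac1{c_1c_2}$, we have $\gamma>\frac34\Delta_{\mathrm{KL}}$. The number of in-context examples is then polynomial in $T$, $1/\Delta_{\mathrm{KL}}$, $\log\frac1\epsilon$, $\log\frac1\delta$ and $\log\frac1{c_2c_3}$.

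**Incorrect labels.** Suppose that the labels in the prompt are altered arbitrarily. By Assumption 3, altering the label of $z_i$ multiplies each $\mathbb P_\phi(z_i)$ by a factor in $[c_2,1/c_2]$. Each bound in (2), written in terms of the original examples, thus loses at most a factor $c_2^k$. Lemma 2 is unaffected. So part (a) holds with $\gamma=\Delta_{\mathrm{KL}}-\log\frac1{c_1^2c_2^3}$ whenever this is positive. Under their hypothesis it exceeds $\frac58\Delta_{\mathrm{KL}}$.

### 3.3 The separation constant

The model in part (b) uses its knowledge of the task class and ignores the pretraining data. One would prefer to have part (a) with the printed threshold. The two thresholds differ by only $\log\frac1{c_1}$. A margin of at least $4(1-c_1^2)$ forces $c_1^2\ge\frac34$, so under the hypotheses of WLS this difference is at most $\frac12\log\frac43<0.15$. Nevertheless, it cannot be dropped.

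**Proposition 1.** *There is a mixture of two tasks that satisfies Assumptions 1–4, has margins at least $4(1-c_1^2)$ and $\Delta_{\mathrm{KL}}>\log\frac1{c_1c_2}$, and has the following property. On one of the tasks, with probability tending to one as $k\to\infty$, every $\frac14$-accurate model has excess risk greater than $\frac12$.*

In the construction, the wrong task gains about $\log\frac1{c_2}$ from each inserted delimiter, and $\log\frac1{c_1}$ from the example that follows. These gains use up the printed threshold. The true task also loses a little after each delimiter, and this tips the posterior the wrong way. Appendix A gives the proof.

## 4 Related Work

The view of in-context learning as inference of a latent task was developed by Xie et al. (2022), who proved asymptotic optimality for mixtures of hidden Markov models. Their distinguishability condition already weighs the evidence in an example against the cost of the transitions between examples. Jiang (2023) and Jiao et al. (2026) bound errors in predicted probabilities by the ambiguity of the context, that is, the posterior weight outside the dominant task. The middle inequality in the proof of Lemma 2 uses the same elementary fact about mixtures. Tong et al. (2026) obtain exponential convergence of the predicted probabilities at a query when the examples are independent given the task.

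Other results work directly with the risk. The last inequality in the proof of Lemma 2 is the classical bound for plug-in classifiers (Devroye et al., 1996, Chapter 2). Wakayama and Suzuki (2025) separate pretraining error from posterior uncertainty under the squared loss, and bound the error of task identification by concentration of likelihood ratios. Their decomposition is close in spirit to ours. However, their models are pretrained on prompts, so the distortion caused by inserted delimiters does not arise.

Finally, the closest work is WLS, whose proof is the only earlier one we know for their theorem. The framework, the theorem, the concentration argument behind Lemma 1, and the use of a margin to absorb an error of $1-c_1^2$ are all theirs. Our contribution is the direct passage from posterior weight to risk in Lemma 2, which replaces their Theorem 1, their Appendix B and their case analysis, together with the improved constants and Proposition 1.

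## 5 Conclusion

In-context learnability of latent task mixtures follows from Hoeffding's inequality and the linearity of the risk. Conditioning on the prompt alone removes the need to control the posterior or the prompted margin at individual test inputs. Since Lemma 2 makes no assumption about how the prompt was generated, it can be combined with any other bound on posterior concentration, for example one for dependent or adaptively selected examples.

## References

- T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- H. Jiang. A latent space theory for emergent abilities in large language models. arXiv:2304.09960, 2023.
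- Y. Jiao, Y. Lai, H. Lin, W. Ma, H. Qi and D. Sun. Beyond the prompt in large language models: Comprehension, in-context learning, and chain-of-thought. arXiv:2603.10000, 2026.
- X. Tong, Y. Zeng and J. Zhang. Out of support, not out of reach: In-context learning with unsupported instructions and composed tasks. arXiv:2610.23528, 2026.
- T. Wakayama and T. Suzuki. In-context learning is provably Bayesian inference: A generalization theory for meta-learning. arXiv:2510.10981, 2025.
- N. Wies, Y. Levine and A. Shashua. The learnability of in-context learning. arXiv:2303.07895, March 2023. Conference version in *NeurIPS*, 2023.
- S. M. Xie, A. Raghunathan, P. Liang and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

## Appendix A: Proof of Proposition 1

**The construction.** Let $g=4.05^{0.8}\cdot3.8^{0.2}$. Since $0.8\cdot4.05+0.2\cdot3.8=4$, the strict inequality between weighted geometric and arithmetic means gives $g<4$. Fix $\rho\in(g,4)$. We will choose $t>0$ sufficiently small, and all asymptotic notation refers to $t\to0$.

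Take $\Sigma=\{0,1,\#\}$, $T=2$, $c_1=0.95$, $c_2=t-t^2$ and $c_3=\frac12$. There are two tasks, $\alpha$ and $\beta$, of equal weight. The *current line* of a context is the part after its last delimiter, or the whole context if it has none. The table gives the probabilities of the next token in the order $(0,1,\#)$. An asterisk denotes the value that makes the sum one.

| Context | Task $\alpha$ | Task $\beta$ |
|---|---|---|
| empty | $(\ast,\ 0.2,\ t)$ | $(0.19,\ 0.0475,\ 0.7625)$ |
| ends with $\#$ | $(\ast,\ 0.19,\ t)$ | $(0.2,\ 0.05,\ 0.75)$ |
| current line has one token | $(\ast,\ t,\ t)$ | $(\rho t,\ \ast,\ t)$ |
| current line has at least two tokens | $(\ast,\ t,\ t)$ | $(t,\ t,\ \ast)$ |

**The assumptions.** Assumption 1 holds with $\mathcal H=\{\mathcal D\}$, and Assumption 4 is immediate. All entries are at least $t>c_2$, which gives Assumption 3.

The chain rule expansions of $\mathbb P_\phi(s'\mid s\#)$ and $\mathbb P_\phi(s')$ differ only at the first token, where one uses the second row and the other uses the first. The possible ratios are

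$$\frac{0.81-t}{0.8-t},\qquad 0.95,\qquad 1,\qquad \frac1{0.95},\qquad \frac{0.75}{0.7625}.$$

All lie in $[c_1,1/c_1]$, so Assumption 2 holds.

On the inputs $0$ and $1$, both tasks have margin $1-O(t)$. On the input $\#$, their margins are $0.62-t$ and $0.55$. All of these exceed $4(1-c_1^2)=0.39$.

**The separation.** Under $\alpha$, the examples $00$ and $10$ have probabilities $0.8-O(t)$ and $0.2-O(t)$. The remaining examples have total probability $O(t)$. Every per-example log-likelihood ratio below is $O(\log\frac1t)$, so the remaining examples contribute $o(1)$ to its mean under $\alpha$.

For both $z=00$ and $z=10$, we have $\mathbb P_\alpha(z)/\mathbb P_\beta(z)=(1+o(1))\,4/(c_1\rho t)$. Therefore

$$\mathrm{KL}(\alpha\,\|\,\beta)=\log\frac1{c_1c_2}+\log\frac4\rho+o(1).$$

In the other direction, $\mathbb P_\beta(\#\#)=0.7625\cdot0.75>0.57$ and $\mathbb P_\alpha(\#\#)=t^2$. A distribution on $\Sigma^2$ has entropy at most $\log9$, so

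$$\mathrm{KL}(\beta\,\|\,\alpha)\ge1.14\log\frac1t-\log9.$$

Since $\rho<4$, both divergences exceed $\log\frac1{c_1c_2}$ for small $t$.

**The failure.** Draw the prompt from task $\alpha$. Apart from a bounded term for the first example, $\log\big(\mathbb P_\beta(p)/\mathbb P_\alpha(p)\big)$ is the sum over $i\ge2$ of the independent, identically distributed variables

$$\ell(z_i)=\log\frac{\mathbb P_\beta(z_i\#\mid\#)}{\mathbb P_\alpha(z_i\#\mid\#)}.$$

From the table,

$$\ell(00)=\log\frac{0.2\cdot\rho t\cdot(1-2t)}{(0.81-t)(1-2t)\,t}=\log\frac\rho{4.05}+o(1),$$

$$\ell(10)=\log\frac{0.05\cdot\rho t\cdot(1-2t)}{0.19\,(1-2t)\,t}=\log\frac\rho{3.8}.$$

Thus $\mathbb E\,\ell(z_i)=\log(\rho/g)+o(1)$, which is positive for small $t$. Fix $t<0.01$ small enough for this and all the preceding requirements.

By the law of large numbers, $\mathbb P_\beta(p)/\mathbb P_\alpha(p)\to\infty$ almost surely as $k\to\infty$. Appending a test input changes this ratio by a bounded factor. Hence, for $x\in\{0,1\}$, almost surely

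$$\mathbb P_{\mathcal D}(1\mid px)\longrightarrow1-(\rho+1)t>\tfrac34.$$

With probability tending to one, every $\frac14$-accurate model therefore has $f(1\mid px)>\frac12$ on both inputs, and predicts the label $1$. Under $\alpha$, these inputs have total probability $1-t$, and on each of them the labels $0$ and $1$ have probabilities $1-2t$ and $t$. The excess risk is thus at least $(1-t)(1-3t)>\frac12$. ∎
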